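# Constant Averaging as Capacity Control in Symbolic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expression $a\sin(\omega x)$ has two constants and can interpolate a generic sample of any size. Penalties on parameter count or tree size therefore cannot, by themselves, protect symbolic regression from sample-specific constants. Dirichlet-Sinkhorn Constant Averaging (DSCA) was recently proposed as a protection at the calibration stage: constants are fitted separately on $K$ partitions, and the expression is scored at their mean.

We prove that this averaging controls the generalization gap, whatever the local optimizers do. Consider any expression built from arithmetic, $\exp$, $\ln$ and $r$ sines with arithmetic arguments. For $N$ observations with bounded covariate densities, its clipped training loss at the averaged constants is, with high probability, within $r/K+\tilde O(N^{-1/2})$ of its risk. No bound on the constants is needed, nor any Lipschitz, identifiability or specification assumption. The reason is that $r$ sines can memorize at most $r$ partitions. The term $r/K$ is attained. The restriction on the arguments cannot be dropped: if exponentials or sines are allowed inside a sine, one fixed expression can memorize all $K$ partitions, for every $K$.

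## I. Introduction

Memetic symbolic regression (SR) fits the constants of a candidate structure before scoring it [2], [3]. The score is usually corrected by a complexity penalty such as AIC or BIC [4]. This presumes that a small expression can gain only a little by tuning its constants. The presumption fails once the function set contains the sine, because one frequency can store every label in the sample [5], [6].

Billa, Guidetti and Mandreoli [1] proposed to intervene in the calibration. Their method, DSCA, splits the data into $K$ partitions with different covariate distributions, fits the constants on each, and evaluates the pooled training loss at the mean of the fits. The aim is to deny good scores to structures that depend on sample-specific constants, and their experiments show smaller generalization gaps. Their theory addresses a different quantity, the excess of the DSCA loss over the centralized loss. It assumes smooth risks and identifiable optima, and it does not bound the generalization gap.

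This article asks whether averaging prevents memorization. There is no simple reason why it should. The mean of the fitted constants can encode the whole dataset. One partition can move it arbitrarily far, and the prediction is not uniformly continuous in it. The loss is also evaluated on the same observations that produced the constants. Nevertheless, for a large class of expressions, the independence of the $K$ fits is sufficient.

### A. Contributions

- **A generalization bound for arbitrary optimizers.** For every expression whose $r$ sines have arithmetic arguments, the gap at the averaged constants is at most $r/K+\tilde O(N^{-1/2})$ (Theorem 1). With $K\ge\sqrt N$ this is the parametric rate up to logarithms, in classes of infinite VC dimension. It gives a selection guarantee that no vanishing structural penalty provides under centralized calibration (Corollary 3).

- **An exact count of the partitions that can be memorized.** On all but at most $r$ partitions, the training loss is an accurate estimate of the risk (Theorem 2). Neither the number $r$ nor the term $r/K$ can be improved (Proposition 4).

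- **Expressions that defeat averaging.** The two-constant expression $\sin(\exp(a+\exp(bx)))$ can memorize every partition, and so can an expression with one nested sine (Theorem 5).

Section II reviews earlier work, Section III fixes the setting, Section IV states the results, and Section V concludes. Proofs are in the appendices.

## II. Related Work

### A. Generalization Bounds for Symbolic Regression

Nomura, Hamano and Ono [7] bound the generalization gap of expression trees by a structural term and a constant-fitting term. The latter is proportional to a radius for the constants times a Lipschitz constant. Kocabay, Akkuş and Yalçın [8] obtain bounds for trees of Lipschitz operators.

Such assumptions are unnecessary for formulas without unbounded sines. These are definable in an o-minimal structure and so have finite VC dimension [9]–[11]. All these results are uniform over the constants. No nontrivial uniform bound exists for $a\sin(\omega x)$, so a guarantee for the function set of [1] must use the way in which constants are fitted.

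### B. Memorization by Oscillating Expressions

The infinite capacity of the sine is classical [5]. Yarotsky [6] classifies trigonometric formulas by their ability to approximate on finite sets and on intervals. Zhang, Shen and Yang [12] use rationally independent reciprocals to store a lookup table in one constant, a device that we borrow for the nested sine in Theorem 5. In these works one optimizer sees all the data. We ask what can be stored when the constants are a mean of independent contributions.

### C. Distributed Estimation and Model Aggregation

One-shot averaging is well understood for regular M-estimators [13], [14]. For general local algorithms, its generalization gap has been bounded through mutual information [15], rate-distortion functions [16] and conditional mutual information [17]. These bounds become explicit under further assumptions, such as Lipschitz or Bregman losses, margins, privacy, or messages with few bits. Averaging *predictions* stabilizes arbitrary algorithms [18], because each fit has a small effect on the output. Averaging a frequency has no such effect.

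To our knowledge, it has not been shown before that independent calibration alone forces generalization in these classes. Our proof uses standard tools: o-minimal pattern counting [9], Dudley's packing argument [19], van der Corput's lemma [20], and a second-moment estimate in the style of the large sieve.

## III. Methodology

### A. Data and Local Calibration

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,N$, be independent, with $N\ge3$. They need not be identically distributed. Each $X_i$ takes values in $[0,1]^d$ and has a Lebesgue density bounded by $B$. Nothing is assumed about the real labels $Y_i$.

The indices are divided in advance into partitions $\mathcal D_1,\dots,\mathcal D_K$, of equal size unless stated otherwise. This includes the covariate-reweighted environments of [1] at every level of heterogeneity.

A *local rule* is any measurable map that takes one partition and a private random seed, and returns real values for the constants. Rules may differ between partitions and may depend on the data distribution. BFGS, multistart search and deliberately adversarial procedures are all allowed.

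### B. Expressions and Loss

An expression is a tree over the function set of [1],
$$\{+,\,-,\,\times,\,\div,\,(\cdot)^2,\,(\cdot)^3,\,\sin,\,\exp,\,\ln\},$$
whose leaves are covariates and free constants. It has *arithmetic phases* if the argument of every sine uses only the first six operators. The operators outside the sines are unrestricted. All five synthetic benchmarks in [1] have arithmetic phases.

Write the expression as $f(x,\eta,\theta)$. Here $\theta$ collects the constants that occur inside a sine, and $\eta$ collects the others. If partition $k$ returns $\hat\theta_k$, set
$$\bar\theta=\frac1K\sum_{k=1}^K\hat\theta_k .$$
Our bounds are uniform in $\eta$. These constants may therefore be averaged, as in DSCA, or refitted on all the data.

We use the clipped squared loss
$$\ell(z,\eta,\theta)=\min\{1,\,(y-f(x,\eta,\theta))^2\},$$
with $\ell=1$ where $f$ is undefined. Its means over $\mathcal D_k$ and over the whole sample are $L_k(\eta,\theta)$ and $L_N(\eta,\theta)$. Their expectations at fixed constants are the risks $\Lambda_k(\eta,\theta)$ and $\Lambda(\eta,\theta)$. For an expression with $r$ sines and $\delta\in(0,1)$, put
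$$\Gamma=(\log N)^r\,\log(NB/\delta).$$

## IV. Results

### A. The Generalization Gap of Averaged Constants

**Theorem 1.** *For every expression with $r$ sines and arithmetic phases there is a constant $C$, depending only on the expression and on $d$, with the following property. For all $N$, $K$, data distributions as above, local rules and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sup_\eta\,\bigl|L_N(\eta,\bar\theta)-\Lambda(\eta,\bar\theta)\bigr|\ \le\ \frac rK+C\sqrt{\frac\Gamma N}. \tag{1}$$

Clipping can only lower the training loss. Hence (1) also bounds the clipped risk in terms of the ordinary mean squared error used by DSCA.

Theorem 1 is derived from a statement about individual partitions.

**Theorem 2.** *In the same setting, let the partitions have arbitrary sizes $n_1,\dots,n_K$. With probability at least $1-\delta$, all but at most $r$ indices $k$ satisfy*
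$$\sup_\eta\,\bigl|L_k(\eta,\bar\theta)-\Lambda_k(\eta,\bar\theta)\bigr|\ \le\ C\sqrt{\frac\Gamma{n_k}}. \tag{2}$$

The exceptional indices may depend on the data. If the partitions are identically distributed and $K\ge2r+1$, then the median of the $K$ training losses estimates the risk to within $C\sqrt{K\Gamma/N}$. No observations are held out, and no term $r/K$ appears.

### B. Consequences for Selection

Fix a maximum tree size. Let $\mathcal E$ be the finite set of expressions within that size that have arithmetic phases and at most $r$ sines. Give each its own local rules, and write $L_N(f)$ and $\Lambda(f)$ for its training loss and risk at the averaged constants.

**Corollary 3.** *With probability at least $1-\delta$, the following holds for every nonempty set $\mathcal V\subseteq\mathcal E$ visited by a data-dependent search and every penalty $\mathrm{pen}\ge0$. Any minimizer $\hat f$ of $L_N+\mathrm{pen}$ over $\mathcal V$ satisfies*
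$$\Lambda(\hat f)\le\min_{f\in\mathcal V}\{\Lambda(f)+\mathrm{pen}(f)\}+\frac{2r}K+C_{\mathcal E}\sqrt{\frac\Gamma N}.$$

This follows by applying (1) to each member of $\mathcal E$ with failure probability $\delta/|\mathcal E|$.

Centralized calibration has no analogue of this corollary. Suppose that the labels are noisy and the search visits $a\sin(\omega x)$. By Kronecker's theorem an optimizer can make its training loss arbitrarily small, and for large $a$ its risk is close to one. For large $N$ it then defeats the correctly fitted true structure under every structural penalty that tends to zero. If the same optimizer is run on $K\to\infty$ partitions, Corollary 3 shows that the selected risk approaches the best visited risk.

### C. Sharpness and the Role of the Function Set

The order $N^{-1/2}$ in (1) is already the sampling error of a fixed predictor. The first term is also optimal, including its coefficient.

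**Proposition 4.** *For every $r\ge1$ there is an expression with $r$ sines and arithmetic phases such that the following holds. For all $K\ge r$, all partition sizes and all $\varepsilon>0$, there are data distributions with $B=K$ and local rules for which $\Lambda-L_N\ge r/K-\varepsilon$ at the averaged constants, with probability at least $1-\varepsilon$.*

Without a restriction on the phases, increasing $K$ gives no worst-case protection.

**Theorem 5.** *Let the $X_i$ be uniform on $[0,1]$, and let the $Y_i$ be independent random signs. Let $f$ be either of*
$$\sin\bigl(\exp(a+\exp(bx))\bigr),\qquad \sin\Bigl(a\,x\,\sin\frac{b}{c+c'x}\Bigr).$$
*For every $K$, every partition size and every $\varepsilon\in(0,1)$, there are local rules for which, with probability at least $1-\varepsilon$, the averaged constants give $L_N\le\varepsilon$ and $\Lambda\ge1/2$.*

Some SR systems already forbid nested trigonometric functions [21]. Theorems 1 and 5 give a statistical reason for nesting constraints of this kind.

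### D. Mechanism

Informally, the proof examines integer combinations of the $r$ phases. From the viewpoint of partition $k$, a combination can behave in three ways.

1. Up to a slowly varying function, it belongs to a short deterministic list. It then stores little information.
2. It is unpredictable, but becomes much more predictable once $\hat\theta_k$ is known. We then call $k$ an *owner*. Any $r+1$ combinations are linearly dependent and the partitions are independent, which limits the number of owners to $r$.
3. It remains unpredictable given $\hat\theta_k$. The other partitions then randomize it at the points of $\mathcal D_k$.

The third case is the difficult one. Partition $k$ may try to choose constants that work for every likely output of the others, and the first construction in Theorem 5 does exactly this. For arithmetic phases, we show that it has too few effectively different choices.

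### E. Relation to the DSCA Implementation

**Empirical strata.** Algorithm 1 of [1] forms $S$ strata from sample quantiles, so its partitions are not exactly independent. Suppose that the data are i.i.d. from $P$ and the surrogate score has a continuous law. Condition on the surrogate, the allocation matrix, and the values and positions of the $S-1$ observations that delimit the strata. The other observations are then independent draws from $P$ conditioned on their strata.

By the Dvoretzky-Kiefer-Wolfowitz inequality, with probability $1-\delta$ every stratum has mass within $\zeta=\sqrt{2\log(2/\delta)/N}$ of $1/S$. Suppose that $\zeta\le1/(2S)$, and replace the delimiting observations by fresh draws that the rules ignore. Theorem 1 then applies with $2SB$ in place of $B$. Thus (1) holds for the risk under $P$, with probability $1-2\delta$ and an additional term $S/N+S\zeta$.

**Inherited constants.** Starting a local fit from constants inherited from a parent passes information between partitions. If the shared starting point takes at most $2^m$ values, a union bound gives our results with $2^{-m}\delta$ in place of $\delta$ inside $\Gamma$. Some such limit is necessary, because one inherited real frequency may already interpolate the whole sample. Starting points that do not depend on the data incur no such cost.

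## V. Conclusions

For expressions with arithmetic phases, averaging independently fitted constants makes the training loss a valid estimate of the risk. Each sine adds at most $1/K$ to the worst-case gap, and this amount is attained. The guarantee covers singular and misspecified expressions and arbitrary optimizers. It establishes a benefit of DSCA that vanishing penalties on the structure cannot reproduce. The benefit comes from independence and does not require heterogeneous partitions.

The results are worst-case statements in exact real arithmetic. The counterexamples use very large or very precise constants. The constant $C$ is not explicit, so (1) is not a numerical certificate at small sample sizes. Two questions remain open: whether $C$ can be taken polynomial in the tree size, and whether logarithms may be allowed inside sines.

## References

[1] M. Billa, V. Guidetti, F. Mandreoli, "Coefficient calibration as selection pressure in symbolic regression," arXiv:2610.10931, 2026.

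[2] M. Kommenda, B. Burlacu, G. Kronberger, M. Affenzeller, "Parameter identification for symbolic regression using nonlinear least squares," *Genet. Program. Evolvable Mach.*, vol. 21, 2020.

[3] M. Cranmer, "Interpretable machine learning for science with PySR and SymbolicRegression.jl," arXiv:2305.01582, 2023.

[4] A. Soltani, G. Kronberger, F. O. de França, M. Billa, A. Lucantonio, "A comparative study of model selection criteria for symbolic regression," arXiv:2605.11233, 2026.

[5] V. Vapnik, *Statistical Learning Theory*. Wiley, 1998.

[6] D. Yarotsky, "Structure of universal formulas," *NeurIPS*, 2023.

[7] M. Nomura, R. Hamano, I. Ono, "On the generalization bounds of symbolic regression with genetic programming," arXiv:2604.17402, 2026.

[8] Ş. T. Kocabay, T. R. Akkuş, K. Yalçın, "Sample complexity of scientific discovery: PAC learnability of compositional function trees," arXiv:2606.29331, 2026.

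[9] M. C. Laskowski, "Vapnik-Chervonenkis classes of definable sets," *J. London Math. Soc.*, vol. 45, 1992.

[10] M. Karpinski, A. Macintyre, "Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks," *J. Comput. Syst. Sci.*, vol. 54, 1997.

[11] A. Kratsios, G. Cousins, H. Sáez de Ocáriz Borde, B. J. Kim, S. Brugiapaglia, "Every feedforward neural network definable in an o-minimal structure has finite sample complexity," arXiv:2605.07097, 2026.

[12] S. Zhang, Z. Shen, H. Yang, "Deep network approximation: Achieving arbitrary accuracy with fixed number of neurons," *JMLR*, vol. 23, 2022.

[13] Y. Zhang, J. Duchi, M. Wainwright, "Communication-efficient algorithms for statistical optimization," *JMLR*, vol. 14, 2013.

[14] J. Rosenblatt, B. Nadler, "On the optimality of averaging in distributed statistical learning," *Inf. Inference*, vol. 5, 2016.

[15] L. P. Barnes, A. Dytso, H. V. Poor, "Improved information theoretic generalization bounds for distributed and federated learning," arXiv:2202.02423, 2022.

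[16] M. Sefidgaran, R. Chor, A. Zaidi, "Rate-distortion theoretic bounds on generalization error for distributed learning," *NeurIPS*, 2022.

[17] Z. Wang, C. Long, Y. Mao, "Generalization in federated learning: A conditional mutual information framework," arXiv:2503.04091, 2025.

[18] J. Soloff, R. F. Barber, R. Willett, "Bagging provides assumption-free stability," *JMLR*, vol. 25, 2024.

[19] R. M. Dudley, "Central limit theorems for empirical measures," *Ann. Probab.*, vol. 6, 1978.

[20] E. M. Stein, *Harmonic Analysis*. Princeton Univ. Press, 1993, ch. VIII.

[21] J. Butterworth, G. Grigorian, A. DiazDelaO, "Deep variational inference symbolic regression," arXiv:2605.01067, 2026.

[22] L. van den Dries, C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, 1996.

[23] A. Carbery, J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, 2001.

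## Appendix A. Theoretical Analysis of Independent Calibration

*Conventions.* The positive constants $C$ and $c$ depend only on the expression and $d$, and may change from line to line. We write $\mathrm e(t)=e^{2\pi it}$, $\lambda$ for Lebesgue measure, $|\cdot|$ for the maximum norm, and $\{\cdot\}$ for the coordinatewise fractional part. Each $\mathcal D_k'$ is a copy of $\mathcal D_k$, independent of everything else. Suprema are taken over Borel families and are therefore universally measurable.

"Definable" refers to the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$ [22]. It contains the polynomials, $\exp$, $\ln$ and the sine on $[0,2\pi]$, and it is closed under Boolean operations and quantifiers. We use four standard facts.

- **(T1)** The sets in a definable family have a uniformly bounded number of connected components [22].
- **(T2)** For a definable relation $\mathsf R(w,\tau)$ and any $m\ge2$ points $w_i$, the vector $(\mathsf R(w_i,\tau))_{i\le m}$ takes at most $m^C$ values as $\tau$ varies ([9] and Sauer's lemma).
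- **(T3)** Suppose that a fixed class of $[0,1]$-valued functions has at most $T$ restrictions to any $2n$ points. With probability $1-\delta$, the sum of every member over $n$ independent observations is within $C\sqrt{n\log(2T/\delta)}$ of its expectation [5]. The symmetrization proof does not need identical distributions.
- **(T4)** If $\psi'$ is monotone and $|\psi'|\ge A$ on an interval, then the integral of $\mathrm e(\psi)$ over that interval has modulus at most $C/A$ [20].

Let $2\pi\Phi_i(x,\theta)$ be the argument of the $i$th sine. Write it as a ratio of polynomials, and set it to zero where the denominator vanishes. With $\Phi=(\Phi_1,\dots,\Phi_r)$,
$$\ell(z,\eta,\theta)=G\bigl(z,\eta,\theta,\{\Phi(x,\theta)\}\bigr),$$
where $G$ is definable and takes values in $[0,1]$. If $r=0$, Theorem 2 follows by applying (T2) and (T3) to the level sets of $\ell$. Until Theorem 2 is proved, assume that $r\ge1$.

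### 1) Geometry of the phases

Let $\mathcal F=\{h\cdot\Phi(\cdot,\theta):h\in\mathbb R^r,\ \theta\}$, and let $\mathcal F^+$ be the set of sums of $r+1$ members of $\mathcal F$. For $q\in(0,1]$ define
$$\|\psi\|=\iint|\psi(x)-\psi(x')|^q\,dx\,dx' .$$
This functional is subadditive and satisfies $\|a\psi\|=|a|^q\|\psi\|$. Distances below refer to the pseudometric $\|\psi-\psi'\|$.

**Lemma 1.** *For a sufficiently small $q$, $\|\psi\|$ is finite for $\psi\in\mathcal F^+$, and the following hold.*

*(a) There is a definable function $\rho$ of the parameters of $\psi$ with $\rho(\psi)\le\|\psi\|\le C\rho(\psi)$.*

*(b) For $0<\epsilon\le R$, a subset of $\mathcal F$ of diameter at most $R$ is a union of at most $(CR/\epsilon)^C$ sets of diameter at most $\epsilon$.*

*(c) $\bigl|\int\mathrm e(\psi)\,d\lambda\bigr|\le C\|\psi\|^{-c}$.*

*(d) There is a real $y$ with $\lambda\{|\psi-y|>u\}\le\|\psi\|u^{-q}$ for all $u>0$.*

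**Proof.** Let $[P]$ be the largest modulus of a coefficient of a polynomial $P$. In degree at most $D$, compactness gives $[PQ]\asymp[P][Q]$. The sublevel inequality [23] gives $\lambda\{|Q|\le u[Q]\}\le Cu^{1/D}$ on the unit cube. Hence, for $q\le1/(2D)$,
$$\int|P/Q|^q\asymp([P]/[Q])^q. \tag{3}$$

(a) Clear denominators, dropping the terms whose denominator vanishes identically. This writes $\psi(x)-\psi(x')$ almost everywhere as $P/Q$, with bounded degrees and definable coefficients. Take $D$ to be twice the degree bound and apply (3).

(b) By scaling, assume that $R=1$. Fix $\psi_0$ in the set. For each $\psi$ in the set, represent the increment of $\psi-\psi_0$ as $P/Q$ with $[Q]=1$, so that $[P]\le C$. If two such pairs have coefficients within $u$, then $[PQ'-P'Q]\le Cu$ and $[QQ']\ge c$. By (3), the corresponding functions are within $Cu^q$. A grid on the coefficients gives the cover.

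(c) Write $\psi=P/Q$ with $[Q]=1$, and $\partial_i\psi=P_i/Q^2$. Let $A=\max_i[P_i]$. There is a cube of side $c$ on which $|Q|\ge c$. For $x,x'$ in this cube, $|\psi(x)-\psi(x')|\le CA$. The numerator of this increment therefore has coefficients at most $CA$, and (3) gives $\|\psi\|\le CA^q$.

We may assume that $A\ge1$. Take $i$ with $[P_i]=A$. By the sublevel inequality, $|\partial_i\psi|\ge\sqrt A$ outside a set of measure $CA^{-c}$. On each line in direction $i$, the remaining set splits into boundedly many intervals on which $\partial_i\psi$ is monotone. Apply (T4) to each.

(d) Choose $x'$ with $\int|\psi(x)-\psi(x')|^q\,dx\le\|\psi\|$. Take $y=\psi(x')$ and use Markov's inequality. $\square$

*Cells and information.* Fix a maximal subset of $\mathcal F$ with pairwise distances above $1/2$, and call its members *centers*. It is countable by (b). Assign each $\psi\in\mathcal F$ to the first center within $1/2$. The resulting *cells* have diameter at most $1$. By (b), a set of diameter $R\ge1$ meets at most $(CR)^C$ cells.

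For $h\in\mathbb Z^r$, let $\xi_h(\theta)$ be the cell of $h\cdot\Phi(\cdot,\theta)$. Let $\mu_h$ be the law of $\xi_h(\bar\theta)$, and define
$$I_h(\theta)=-\log\mu_h(\xi_h(\theta)).$$
This is a deterministic function, and $I_h(\bar\theta)$ is almost surely finite. On the set $\{I_h\le\sigma\}$, the map $\xi_h$ takes at most $e^\sigma$ values.

*Scales.* Put $H_{-1}=1$ and $\sigma_{-1}=\log(NB/\delta)$. For $j=0,\dots,r$ put
$$H_j=N^2H_{j-1}^{r^2},\qquad t_j=2\lceil C_1\sigma_{j-1}\rceil,\qquad \sigma_j=\lceil C_2\,t_j\log N\rceil .$$
The constants $C_1$ and then $C_2$ are taken sufficiently large. The exponents in the counting bounds below do not depend on them. We have $H_r\le N^C$ and $t_r\le C\Gamma$. By Cramer's rule, writing an integer vector of norm at most $H_r$ as a combination of independent such vectors requires coefficients at most $N^C$.

Call a set *thin* if it has the form $\{x:|\psi(x)-y|>u\}$ with $\psi\in\mathcal F^+$, and has measure at most $1/(NB)$. By (T2) and (T3), the following event has probability at least $1-\delta/4$:

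$E_0$: for every $k$, every thin set contains at most $C\sqrt{n_k\sigma_{-1}}$ of the covariates in $\mathcal D_k\cup\mathcal D_k'$.

### 2) At most $r$ owners

Let $\gamma=1/(2r+2)$. A *system of lists* assigns to each $k$ and each integer $\sigma\ge\sigma_0$ a set $\mathcal L_k(\sigma)$ of at most $e^{\gamma\sigma}$ cells, determined by $\hat\theta_k$. Partition $k$ is an *owner* if
$$I_h(\bar\theta)>\sigma-1\quad\text{and}\quad\xi_h(\bar\theta)\in\mathcal L_k(\sigma)$$
for some integer $\sigma\ge\sigma_0$ and some $h\in\mathbb Z^r$ with $0<|h|\le H_r$.

**Lemma 2.** *For every system of lists, the probability that there are more than $r$ owners is at most $\delta/4$.*

**Proof.** Replace $\mathcal L_k(\sigma)$ by the union of the lists up to $\sigma$. The lists now increase with $\sigma$ and have size at most $Ce^{\gamma\sigma}$.

The vectors $h$ of $r+1$ owners are linearly dependent. Take a minimal dependent subfamily $h_0,\dots,h_m$, belonging to distinct partitions $k_0,\dots,k_m$, where $1\le m\le r$. Number it so that $h_0$ has the largest $\sigma$. Then $h_0$ is a combination of the others with coefficients at most $N^C$. Moreover, $\xi_{h_i}(\bar\theta)\in\mathcal L_{k_i}(\sigma)$ for all $i$.

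Fix these vectors, these partitions and $\sigma$. Let $\mathcal A=\mathcal L_{k_0}(\sigma)$ and
$$\mathcal B=\{\xi_{h_0}(\theta):\ \xi_{h_i}(\theta)\in\mathcal L_{k_i}(\sigma)\text{ for }1\le i\le m\}.$$
The cells $\xi_{h_1},\dots,\xi_{h_m}$ confine $h_0\cdot\Phi$ to a set of diameter $N^C$. Hence $|\mathcal B|\le N^Ce^{r\gamma\sigma}$. The sets $\mathcal A$ and $\mathcal B$ are independent.

The probability that $\xi_{h_0}(\bar\theta)\in\mathcal A\cap\mathcal B$ and $I_{h_0}(\bar\theta)>\sigma-1$ is therefore at most
$$\begin{aligned}
\sum_{a}\min\{e^{1-\sigma},\Pr(a\in\mathcal A)\Pr(a\in\mathcal B)\}
&\le e^{(1-\sigma)/2}\sum_a\sqrt{\Pr(a\in\mathcal A)\Pr(a\in\mathcal B)}\\
&\le e^{(1-\sigma)/2}\sqrt{\mathbb E|\mathcal A|\;\mathbb E|\mathcal B|}\ \le\ N^Ce^{-\sigma/4},
\end{aligned}$$
where $a$ ranges over cells. Sum over the at most $N^C$ choices of vectors and partitions, and over $\sigma\ge\sigma_0$. $\square$

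### 3) Randomization by the other partitions

A *flag of stage* $j<r$ consists of:

- a set $J\subseteq\{1,\dots,r\}$ of size $r-j$;
- an integer $1\le\Delta\le r!H_{j-1}^r$;
- linearly independent $b_1,\dots,b_l\in\mathbb Z^J\subseteq\mathbb Z^r$ of norm at most $H_j$, with $l\ge1$.

There are at most $N^C$ flags. The *spectrum* $\mathcal W$ of a flag is the set of $h\in\mathbb Z^J$ with $|h|\le H_j$ that lie in the real span of $b_1,\dots,b_l$ but not in that of $b_1,\dots,b_{l-1}$. Its *level* at $\theta$ is $\lceil\max_iI_{b_i}(\theta)\rceil$. Put
$$V(x,\theta)=(\Phi_i(x,\theta)/\Delta)_{i\in J}.$$
A *test* is a tuple $(w_1,\dots,w_n)$ of real trigonometric polynomials on $\mathbb R^J/\mathbb Z^J$, with frequencies in $\mathcal W$ and $|w_i|\le1$.

**Lemma 3.** *There is a system of lists with the following property. Fix $k$ and a flag of stage $j$, with $t=t_j\le n=n_k$. Let $X_1,\dots,X_n$ be the covariates of $\mathcal D_k$, or those of $\mathcal D_k'$. Let $\mathcal T$ be a set of at most $e^{t/2}$ tests determined by $(\mathcal D_k,\mathcal D_k')$.*

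*Outside an event of probability $N^Ce^{-t/2}$, the following implication holds. Suppose that $E_0$ occurs, that $k$ is not an owner, that the flag has level $\sigma\ge\sigma_j$ at $\bar\theta$, and that $I_h(\bar\theta)>\sigma-1$ for all $h\in\mathcal W$. Then*
$$\Bigl|\sum_{i=1}^nw_i(V(X_i,\bar\theta))\Bigr|\le C\sqrt{nt}\qquad\text{for every test in }\mathcal T .$$

**Proof.** Fix $k$, the flag and an integer $\sigma\ge\sigma_j$. We use two resolutions, $\tau=N^{-C_3}$ and $\epsilon=(NB)^{-C_4}$. The integers $C_3$ and then $C_4$ are large, and do not depend on $C_1$ or $C_2$.

*Step 1: labels.* By Lemma 1(b), there are parameters $\theta^1,\dots,\theta^R$ of level $\sigma$, with
$$R\le e^{r\sigma}(C/\epsilon)^C\le e^{(r+1)\sigma},$$
such that every $\theta$ of level $\sigma$ has some $u$ with $\|b_i\cdot\Phi(\cdot,\theta)-b_i\cdot\Phi(\cdot,\theta^u)\|\le\epsilon$ for all $i$.

For arbitrary $\theta$, let the *label* $\iota_\sigma(\theta)$ be the least $u$ such that
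$$\rho\bigl(b_i\cdot\Phi(\cdot,\theta)-b_i\cdot\Phi(\cdot,\theta^u)\bigr)\le\epsilon\quad\text{for all }i, \tag{4}$$
and let it be $0$ if there is none. Parameters of level $\sigma$ have nonzero labels. Write $\psi_u^h=h\cdot\Phi(\cdot,\theta^u)$. If $\iota_\sigma(\theta)=u\ne0$, then
$$\|h\cdot\Phi(\cdot,\theta)-\psi^h_u\|\le N^C\epsilon\le1\qquad(h\in\mathcal W\cup\{b_1,\dots,b_l\}). \tag{5}$$

For a given $\theta$, (5) leaves at most $C$ possibilities for the cells $\xi_{b_i}(\theta^u)$. These cells determine the level of $\theta^u$. Thus $\theta$ has a nonzero label for at most $C$ values of $\sigma$, and
$$\sum_\sigma\Pr(\iota_\sigma(\bar\theta)\ne0)\le C. \tag{6}$$

*Step 2: there are few conditional laws.* Write $\bar\theta=\vartheta+W$, where $\vartheta=\hat\theta_k/K$. The vector $W$ is independent of $(\mathcal D_k,\mathcal D_k',\hat\theta_k)$.

Suppose that $\vartheta_1,\dots,\vartheta_p$, with $p\ge2$, satisfy
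$$\Pr\bigl(\iota_\sigma(\vartheta_a+W)\ne\iota_\sigma(\vartheta_{a'}+W)\bigr)>e^{-\sigma}\qquad(a\ne a').$$
With positive probability, $m=\lceil2e^\sigma\log p\rceil$ independent copies of $W$ separate all pairs. For fixed copies, the $m$ labels are determined by at most $rRm$ instances of the definable inequality in (4), with parameter $\vartheta$. By (T2), $p\le(rRm)^C$, and hence $p\le e^{C\sigma}$.

A maximal family of this kind gives a deterministic set $\mathcal N$ of at most $e^{C\sigma}$ laws on $\{0,\dots,R\}$. For every $\vartheta$, the law of $\iota_\sigma(\vartheta+W)$ is within $e^{-\sigma}$ of a member of $\mathcal N$ in total variation. Let $\hat\nu$ be the first such member for $\vartheta=\hat\theta_k/K$.

*Step 3: the lists.* Let $\beta>0$ be a small constant. For $\nu\in\mathcal N$, call $u\ge1$ *heavy* if, for some $h\in\mathcal W$,
$$\nu\{u'\ge1:\|\psi_{u'}^h-\psi_u^h\|\le e^{\beta\sigma}\}\ge e^{-\beta\sigma}.$$
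Call the other nonzero labels *light*.

For fixed $h$, a family of labels that are heavy through $h$ and have pairwise distances above $2e^{\beta\sigma}$ has at most $e^{\beta\sigma}$ members. Hence $e^{\beta\sigma}$ balls of radius $2e^{\beta\sigma}$ cover all the corresponding $\psi^h_u$.

Take these balls for $\nu=\hat\nu$, and increase their radii by $1$. Let $\mathcal L_k(\sigma)$ contain every cell that meets one of them, over all flags with $\sigma_j\le\sigma$ and all $h$ in their spectra. This list is determined by $\hat\theta_k$. Its size is at most $N^Ce^{C\beta\sigma}\le e^{\gamma\sigma}$ when $\beta$ is small and $C_2$ is large.

Under the hypotheses of the implication, a heavy label would make $k$ an owner, by (5). Therefore $\iota_\sigma(\bar\theta)$ is light for $\hat\nu$.

*Step 4: removing a few observations.* Write $V_u=V(\cdot,\theta^u)$. A *monomial* consists of indices $i_1,\dots,i_t\le n$, at least one of which occurs exactly once, and of vectors $h_1,\dots,h_t\in\mathcal W$. There are at most $N^{Ct}$ monomials. For a fixed $\nu\in\mathcal N$ and a monomial, put
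$$F=\sum_{u\text{ light}}\nu(u)\,\mathrm e\Bigl(\sum_{a=1}^th_a\cdot V_u(X_{i_a})\Bigr).$$

Let $i_a$ occur once. Condition on the other covariates, bound the density of $X_{i_a}$ by $B$, and expand the square. Lightness and Lemma 1(c) give
$$\begin{aligned}
\mathbb E|F|^2&\le B\sum_{u,u'\text{ light}}\nu(u)\nu(u')\Bigl|\int\mathrm e\bigl((\psi_u^{h_a}-\psi_{u'}^{h_a})/\Delta\bigr)\,d\lambda\Bigr|\\
&\le B\bigl(e^{-\beta\sigma}+C(\Delta e^{-\beta\sigma})^c\bigr)\le e^{-4\kappa\sigma}
\end{aligned}$$
for a constant $\kappa>0$. For large $C_2$, there are at most $e^{\kappa\sigma/2}$ monomials.

Call a monomial *bad* for $\nu$ if $|F|>e^{-\kappa\sigma}$. This has probability at most $e^{-2\kappa\sigma}$, and monomials with disjoint index sets are bad independently. For a large constant $a_0$, the probability that some $\nu\in\mathcal N$ has $a_0$ bad monomials with disjoint index sets is thus at most
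$$e^{C\sigma}e^{-a_0\kappa\sigma}\le e^{-\sigma}.$$

Outside this event, take a maximal disjoint family of bad monomials for $\hat\nu$. The union $E$ of their index sets has at most $a_0t$ elements and meets every bad monomial. It is determined by $(\mathcal D_k,\mathcal D_k',\hat\theta_k)$.

*Step 5: moments.* Let $\mathcal T'$ consist of the tests in $\mathcal T$ with all components translated by a common point of $\tau\mathbb Z^J$. By periodicity, $|\mathcal T'|\le N^Ce^{t/2}$. For $w\in\mathcal T'$ put
$$S_w(u)=\sum_{i\notin E}w_i(V_u(X_i)).$$

Expand $S_w(u)^t$. At most $\binom n{t/2}(t/2)^t\le(2nt)^{t/2}$ index sequences have no index that occurs exactly once. Each contributes at most $1$. Expand the remaining terms in Fourier series. Their coefficients have modulus at most $1$, and their monomials are not bad. Hence
$$\sum_{u\text{ light}}\hat\nu(u)S_w(u)^t\le(2nt)^{t/2}\,\hat\nu\{u\ne0\}+e^{-\kappa\sigma/2}.$$

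Given $(\mathcal D_k,\mathcal D_k',\hat\theta_k)$, the label of $\bar\theta$ has a law within $e^{-\sigma}$ of $\hat\nu$. Consider the event that Step 4 fails, or that this label $u$ is light and $|S_w(u)|>e\sqrt{2nt}$ for some $w\in\mathcal T'$. Since $t$ is even, Markov's inequality bounds its probability by
$$2e^{-\sigma}+|\mathcal T'|\,e^{-t}\bigl(\Pr(\iota_\sigma(\bar\theta)\ne0)+e^{-\sigma}+e^{-\kappa\sigma/2}\bigr).$$
By (6), the sum over all integers $\sigma\ge\sigma_j$ is at most $N^Ce^{-t/2}$. The union of these events is the exceptional event of the lemma.

*Step 6: returning to $\bar\theta$.* Suppose that the hypotheses of the implication hold, and let $u=\iota_\sigma(\bar\theta)$. By (4) and Lemma 1(a,d), there are reals $y_i$ such that
$$|b_i\cdot(\Phi(x,\bar\theta)-\Phi(x,\theta^u))-y_i|\le\tau$$
outside sets of measure $C\epsilon\tau^{-q}\le1/(NB)$. These $l$ sets are thin.

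Solve $b_i\cdot v=y_i/\Delta$ for $v\in\mathbb R^J$, and round $v$ to $v^\circ\in\tau\mathbb Z^J$. Outside the thin sets,
$$|h\cdot(V(x,\bar\theta)-V_u(x)-v^\circ)|\le N^C\tau\qquad(h\in\mathcal W).$$
For large $C_3$, it follows that $w_i(V(x,\bar\theta))$ and $w_i(V_u(x)+v^\circ)$ differ by at most $1/N$. On $E_0$, the sum in the lemma is therefore at most
$$e\sqrt{2nt}+a_0t+C\sqrt{n\sigma_{-1}}+1\le C\sqrt{nt}.\qquad\square$$

### 4) Approximating the loss

The function $G$ need not be continuous, so we approximate it from above and from below. A *configuration of stage* $j\le r$ consists of:

- a set $J$ of size $r-j$;
- integer vectors $h_0,\dots,h_{j-1}$ of norm at most $H_{j-1}$ which, followed by the unit vectors indexed by $J$, are the rows of an invertible matrix $M$;
- constants $(\eta,\theta)$ with $I_{h_a}(\theta)\le\sigma_{j-1}$ for all $a$.

Put $\Delta=|\det M|$, and define $V$ as before.

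**Lemma 4.** *To each configuration of stage $j$ one can attach a union $\Omega$ of $r$ thin sets, and trigonometric polynomials $g_z^\pm:\mathbb R^J/\mathbb Z^J\to[0,1]$ with frequencies of norm at most $H_j$, such that:*

*(a) $g_z^-(V(x,\theta))-C/N\le\ell(z,\eta,\theta)\le g_z^+(V(x,\theta))+C/N$ whenever the covariate $x$ of $z$ is outside $\Omega$;*

*(b) $0\le\int(g_z^+-g_z^-)\le C/N$ for every $z$;*

*(c) on any $2N$ points $z$, the configurations of stage $j$ produce at most $e^{C\sigma_{j-1}}$ distinct tuples $(g_z^\pm)_z$.*

**Proof.** Inverting $M$ gives $\Phi=AV+\Psi$, where $A$ is an integer matrix with entries at most $r!H_{j-1}^r$, and
$$\Psi=M^{-1}(h_0\cdot\Phi,\dots,h_{j-1}\cdot\Phi,0,\dots,0)^\top .$$
Define $\Psi^\circ$ by replacing each $h_a\cdot\Phi$ with the center of its cell. There are at most $N^Ce^{r\sigma_{j-1}}$ possible pairs $(M,\Psi^\circ)$.

Each coordinate of $\Psi-\Psi^\circ$ lies in $\mathcal F^+$ and has $\|\cdot\|\le N^C$. By Lemma 1(d), there are $y\in\mathbb R^r$ and a fixed $U=(NB)^C$ such that
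$$\Omega=\{x:|\Psi(x)-\Psi^\circ(x)-y|>U\}$$
is a union of $r$ thin sets. Define the periodic function
$$g_z(v)=\mathbf 1_{x\notin\Omega}\;G\bigl(z,\eta,\theta,\{Av+\Psi(x)\}\bigr).$$
Then $\ell(z,\eta,\theta)=g_z(V(x,\theta))$ for $x\notin\Omega$.

Divide the torus into cubes of side $1/m$, where $m=H_j/N$. On each cube, take the supremum of $g_z$ over the concentric closed cube of side $3/m$, rounded up to a multiple of $1/N$. Take also the infimum, rounded down. Convolve the two resulting step functions with the product Fejér kernel of degree $H_j$, and call the results $g_z^+$ and $g_z^-$. If $J$ is empty, only the rounding is performed, and (a) and (b) are immediate.

(a) The kernel has mass at most $Cm/H_j=C/N$ outside $[-1/m,1/m]^J$.

(b) Call a closed cube *mixed* for a set if it meets both the set and its complement. We claim that a set from a fixed definable family in $\mathbb R^s$ has at most $Cm^{s-1}$ mixed grid cubes in $[-1,2]^s$. For $s=1$ this follows from (T1). For $s\ge2$, a mixed cube either has a mixed facet, or contains in its interior a whole component of the set or of its complement. Induction on the $O(m)$ grid hyperplanes bounds the first kind, and (T1) bounds the second.

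For $v\in[-1,2]^J$, the integer part of $Av+\Psi(x)$ takes at most $CH_{j-1}^{r^2}$ values. Each level set of $g_z$ on this box is thus a union of that many sets from a fixed definable family. A cube that is mixed for the union is mixed for one of these sets, and a mixed tripled cube contains a mixed grid cube. Hence the fraction of mixed tripled cubes is at most $CH_{j-1}^{r^2}/m=C/N$. Integrate over the level, add the rounding error, and note that convolution preserves integrals.

(c) Fix $(M,\Psi^\circ)$. For $x\notin\Omega$ and $v\in[-1,2]^J$,
$$\{Av+\Psi(x)\}=Av+\Psi(x)-\lfloor y\rfloor-\lfloor\Psi^\circ(x)\rfloor-a$$
for some $a\in\mathbb Z^r$ with $|a|\le(NB)^C$.

For each of the given points $z$, ask whether $x\in\Omega$. For each $z$, $a$, tripled cube and multiple of $1/N$, ask also whether some $v$ in that cube puts the right-hand side in $[0,1)^r$ and makes $G$ larger than that multiple. Ask the same with "smaller".

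The answers determine both step functions. They are $(NB)^C$ instances of fixed definable relations with parameter $(\eta,\theta,y,\lfloor y\rfloor)$, where the last entry is treated as a free real vector. By (T2), they have at most $(NB)^C$ patterns. Multiply by the number of pairs $(M,\Psi^\circ)$. $\square$

### 5) Proof of Theorem 2

If $n_k<t_r$, then (2) is trivial, because $t_r\le C\Gamma$. We consider only the other partitions.

For each flag, form tests from the tuples $(g^\pm_{Z_i})_i$ and $(g^\pm_{Z_i'})_i$ of the configurations with the same stage, $J$ and $\Delta$, by keeping only the frequencies in $\mathcal W$. These components are bounded by $1$. Indeed, keeping the frequencies in a subgroup of $\mathbb Z^J$ amounts to averaging over its annihilator, and the part in $\mathcal W$ is the difference of two such averages. By Lemma 4(c), there are at most $e^{t_j/2}$ tests when $C_1$ is large.

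With probability at least $1-\delta$, all of the following hold.

1. The event $E_0$ occurs, and the lists of Lemma 3 have at most $r$ owners.
2. The implication in Lemma 3 holds for all $k$, all flags and both samples.
3. For all $k$ and all configurations, $\bigl|\sum_i\int g^+_{Z_i}-\sum_i\int g^+_{Z_i'}\bigr|\le C\sqrt{n_k\Gamma}$, where the sums run over $\mathcal D_k$ and $\mathcal D_k'$.
4. For all $k$ and $\eta$, the mean loss $L_k'(\eta,\bar\theta)$ on $\mathcal D_k'$ is within $C\sqrt{\Gamma/n_k}$ of $\Lambda_k(\eta,\bar\theta)$.

Item 2 is a union bound over at most $N^C$ events, each of probability at most $N^C(\delta/N)^{C_1}$. Item 3 follows from (T3) and Lemma 4(c), since the set of configurations is deterministic. For item 4, condition on $\bar\theta$, and apply (T2) and (T3) to the level sets of $G$ at the points $(z,\{\Phi(x,\bar\theta)\})$.

We now attach a configuration to $\bar\theta$. Start with $j=0$ and $J=\{1,\dots,r\}$. While some nonzero $h\in\mathbb Z^J$ has $|h|\le H_j$ and $I_h(\bar\theta)\le\sigma_j$, record it as $h_j$, remove from $J$ one index in its support, and increase $j$ by one. The resulting matrix $M$ is triangular with nonzero diagonal after a permutation of its columns. Together with $\bar\theta$ and any $\eta$, it defines a configuration of some stage $j\le r$. At this stage, every nonzero $h\in\mathbb Z^J$ with $|h|\le H_j$ has $I_h(\bar\theta)>\sigma_j$.

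Among these vectors choose $b_1,\dots,b_{|J|}$ successively, each minimizing $I_h(\bar\theta)$ outside the span of its predecessors. The flag $(b_1,\dots,b_l)$ has level $\sigma=\lceil I_{b_l}(\bar\theta)\rceil\ge\sigma_j$. Every $h$ in its spectrum has $I_h(\bar\theta)\ge I_{b_l}(\bar\theta)>\sigma-1$. The spectra of these flags partition the nonzero frequencies of norm at most $H_j$.

Let $k$ be a partition that is not an owner. Summing the conclusion of Lemma 3 over these flags gives
$$\Bigl|\sum_i\Bigl(g_{Z_i}^\pm(V(X_i,\bar\theta))-\int g_{Z_i}^\pm\Bigr)\Bigr|\le C\sqrt{n_k\Gamma}, \tag{7}$$
and the same bound holds on $\mathcal D_k'$. If $J$ is empty, (7) is trivial.

Write $\preceq$ for an inequality up to an additive $C\sqrt{n_k\Gamma}$. By Lemma 4(a,b), $E_0$, (7) and item 3,
$$\begin{aligned}
n_kL_k&\preceq\sum_ig^+_{Z_i}(V(X_i,\bar\theta))\preceq\sum_i\int g^+_{Z_i}\preceq\sum_i\int g^+_{Z_i'}\\
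&\preceq\sum_i\int g^-_{Z_i'}\preceq\sum_ig^-_{Z_i'}(V(X_i',\bar\theta))\preceq n_kL_k' .
\end{aligned}$$
Exchanging the two samples gives the reverse inequality. Item 4 now yields (2), for all $\eta$ at once. $\square$

### 6) Proof of Theorem 1

Split the $K$ partitions recursively into halves that are as equal as possible, leaving single partitions unchanged. At depth $s\le\lceil\log_2K\rceil$, every group contains at most $2^{1-s}N$ observations. At the last depth, every group is a single partition.

Suppose that a given depth has $K'$ groups. Treat each group as one partition, whose rule returns $K'/K$ times the sum of its $\hat\theta_k$. These are local rules, and their mean is still $\bar\theta$. Apply Theorem 2 at every depth, with failure probability $\delta/N$. With probability at least $1-\delta$, each depth has at most $r$ groups that violate (2). Call these groups exceptional.

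Starting from the root, split the exceptional groups and retain the others. At most $2r+1$ groups are retained at each depth. Their total contribution to $N|L_N-\Lambda|$ is at most
$$(2r+1)\sum_{s\ge0}C\sqrt{2^{1-s}N\Gamma}\le C\sqrt{N\Gamma}.$$
At most $r$ single partitions remain, and each contributes at most $N/K$. Divide by $N$. $\square$

## Appendix B. Memorizing Constructions

We use Kronecker's theorem in the following form. If $x_1,\dots,x_n$ are linearly independent over $\mathbb Q$, then $\{(\omega x_i)_i:\omega\ge1\}$ is dense modulo $2\pi$. Independent covariates with densities satisfy this hypothesis almost surely.

**Proof of Proposition 4.** In partition $k$, let $X$ be uniform on $T_k=((k-1)/K,\,k/K)$, and let $Y$ be an independent random sign. Take
$$f(x)=\sum_{j=1}^r\frac{a_j\sin(\omega_jx)}{1+\exp\bigl(b_j(x-c_j)(x-c_j')\bigr)} .$$
All partitions return $a_j=a\ge1$, $b_j=b$, and the endpoints of $T_j$ as $c_j,c_j'$. Partition $j\le r$ finds $\omega\ge1$ such that $(a\sin(\omega X_i)-Y_i)^2\le\varepsilon/4$ on its own data, and returns $\omega_j=K\omega$. Every other returned frequency is zero.

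As $b\to\infty$, the averaged expression approaches $a\sin(\bar\omega_jx)$ on $T_j$ for $j\le r$, and zero on the other intervals. The convergence is uniform in the frequencies, and uniform in $x$ away from the endpoints. As $a\to\infty$, the risk of $a\sin(\omega x)$ on $T_j$ tends to $1$, uniformly in $\omega\ge1$. The zero function also has risk $1$.

Choose $a$ and then $b$ large. Then $\Lambda\ge1-\varepsilon/2$, while $L_N\le1-r/K+\varepsilon/2$ with probability at least $1-\varepsilon$. Each of the first $r$ partitions has a gap close to $1$, so the count in Theorem 2 is also attained. $\square$

**Proof of Theorem 5.** Every real number is at distance at least $1$ from one of $\pm1$. Hence every predictor has $\Lambda\ge1/2$, and it suffices to fit all labels to within $\varepsilon$.

*The exponential phase.* Each observation will write one digit of $a$, at a position determined by its covariate. It chooses a digit that works whatever the coarser digits are.

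For $j=1,\dots,R$, define the windows $T_j=[(j-1)/R+2\zeta,\ j/R]$ and the points $s_j=(j-1)/R+\zeta$. Choose $R$ large and then $\zeta>0$ small, so that with probability at least $1-\varepsilon/2$ the $N$ covariates lie in distinct windows.

Put $\varphi(x)=\exp(e^{bx})$ and $v_j=1/\varphi(s_j)$. The expression is $\sin(\varphi(x)e^a)$. As $b\to\infty$, for every fixed $A$ and uniformly in $x\in T_j$,
$$v_1\to0,\qquad v_{j+1}=o(v_j^A),\qquad\varphi(x)v_j^A\to\infty,\qquad\varphi(x)v_{j+1}\to0. \tag{8}$$

Fix positive integers $M_1,\dots,M_j$. For digit vectors $\tau\in\prod_{l\le j}\{0,\dots,M_l\}$, consider the phases
$$\psi_\tau(x)=\varphi(x)\exp(\tau_1v_1+\dots+\tau_jv_j).$$
We claim that, for $X$ uniform on $T_j$, these phases converge jointly in law to independent uniform variables modulo $2\pi$ as $b\to\infty$.

A nontrivial integer combination of them equals $\varphi(x)E(v_1,\dots,v_j)$. Here $E$ is a nonzero entire function, because distinct exponentials are linearly independent. We have $|E(v_1,\dots,v_j)|\ge v_j^A$ for some $A$ and all large $b$. To see this, expand $E$ in powers of $v_j$. By induction on $j$, its first nonzero coefficient is at least a power of $v_{j-1}$ in modulus, or is a nonzero constant if $j=1$. The later terms are negligible by (8).

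For $b\ge1$, the derivative $\varphi'$ is increasing and at least $\varphi$. By (8), the derivative of the combination is therefore monotone and tends to infinity in modulus on $T_j$. The claim follows from (T4) and Weyl's criterion.

Let $p>0$ be the probability that the sine of a uniform angle is within $\varepsilon/2$ of a given sign, and let $P=\prod_{l<j}(M_l+1)$. Say that a digit $\tau_j$ *serves* $(x,y)$ if $|\sin\psi_\tau(x)-y|<\varepsilon/2$ for all $P$ values of $(\tau_1,\dots,\tau_{j-1})$. Under the limiting law, the probability that some sign has no serving digit is at most $2(1-p^P)^{M_j+1}$.

Choose $M_1,\dots,M_R$ successively so that each of these bounds is at most $\varepsilon/(4N)$. These choices do not depend on $b$. Serving is an open condition on the phases. Hence, for large $b$, an observation in any window has a serving digit with probability at least $1-\varepsilon/(2N)$.

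Every partition returns this $b$. It returns for $a$ the sum of $K\tau_jv_j$ over its observations, where $j$ is the window of the observation and $\tau_j$ is a serving digit. Observations without a window or a serving digit contribute zero.

With probability at least $1-\varepsilon$, the windows are distinct and every observation is served. Then $\bar a=\sum_j\tau_jv_j$, with digit zero in the empty windows. At an observation in $T_j$, the first $j$ digits fit its label to within $\varepsilon/2$. The later digits change its phase by $O(\varphi(x)v_{j+1})$, which is below $\varepsilon/2$ for large $b$ by (8).

*The nested sine.* By Kronecker's theorem, there is a deterministic $A\ge1$ with the following property. With probability at least $1-\varepsilon$, some $\omega\in[0,A]$ satisfies $|\sin(\omega X_i)-Y_i|\le\varepsilon/4$ for all $i\le N$.

Each partition rounds its covariates to a grid of mesh $\varepsilon/(4A)$. It encodes its rounded data as an integer $m_k\in\{0,\dots,M-1\}$, and returns
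$$a=A,\qquad c=\pi+Km_kM^{k-1},\qquad c'=0 .$$
Then $\bar c=\pi+m$, where the integer $m<M^K$ encodes the entire rounded dataset. Let $\omega(m)\in[0,A]$ minimize the largest fitting error on that dataset. On the event above, $\omega(m)$ fits the rounded data to within $\varepsilon/2$, and the original data to within $3\varepsilon/4$.

The numbers $1/(\pi+m)$, $0\le m<M^K$, are linearly independent over $\mathbb Q$, because $\pi$ is transcendental. As in [12], Kronecker's theorem gives one value $b$ such that
$$\Bigl|A\sin\frac b{\pi+m}-\omega(m)\Bigr|\le\frac\varepsilon4\qquad\text{for all }m<M^K .$$
This value does not depend on the data, and every partition returns it. The averaged expression then fits all $N$ labels to within $\varepsilon$. $\square$
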